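# A short proof of the identification of the optimal partition for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semidefinite optimization under the interior point condition, Mohammad-Nezhad and Terlaky bounded the eigenvalues of feasible solutions on or near the central path in terms of a condition number and the degree of singularity $d$. They deduced that the index sets of the optimal partition can be identified once the duality gap is small. Their argument rests on Sturm's error bound for linear matrix inequalities. In this paper, we prove the theorem without that bound, from one eigenvalue inequality and one scalar recursion. The central path and its neighborhoods are treated at once, and strict complementarity is not assumed. For bounded duality gaps, the proof gives the sharp exponent $2^{1-d}$ as well as the original $2^{-d}$. We also give a short analysis of the accompanying rounding procedure for central solutions.

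**Key words.** Semidefinite optimization, Optimal partition, Central path, Degree of singularity, Facial reduction

**AMS subject classifications.** 90C22, 90C51

**1. Introduction.** A semidefinite optimization (SDO) problem is specified by symmetric $n\times n$ matrices $C,A^1,\dots,A^m$ and a vector $b\in\mathbb R^m$. With $U\bullet V:=\operatorname{tr}(UV)$, the problem and its dual read

$$
\begin{aligned}
(P)\quad&\min\{C\bullet X \mid A^i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(D)\quad&\max\{b^Ty \mid \textstyle\sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\}.
\end{aligned}
$$

Their optimal sets are denoted by $\mathcal P^*$ and $\mathcal D^*$. We keep the two standing assumptions of [7]: the $A^i$ are linearly independent, and some feasible $(X^\circ,y^\circ,S^\circ)$ has $X^\circ,S^\circ\succ0$ (the interior point condition). Optimal solutions then exist, and they are the feasible solutions with $X\bullet S=0$.

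Feasible path-following methods keep their iterates in a set such as

$$
\mathcal N_\kappa(\tau):=\{(X,y,S)\text{ feasible}\mid X,S\succ0,\ \lambda_{\max}(XS)\le\tau\lambda_{\min}(XS)\},\qquad\tau\ge1.
$$

For $\tau=1$ this is the central path, on which $XS=\mu I$. We ask what a single iterate reveals about the optimal set.

For linear optimization, Roos, Terlaky, and Vial [11] recover the optimal partition from an iterate by using the orthogonality of primal and dual feasible directions. The partition for SDO is developed by Goldfarb and Scheinberg [4] and de Klerk [5]. Mohammad-Nezhad and Terlaky proved the identification theorem for SDO in [7, Theorems 10, 11, and 18] and revised it in [8]. Their proof starts from Sturm's bound [13] on the distance to the optimal set. It passes to eigenvalues through block decompositions, Ky Fan's minimum principle and, off the central path, a majorization theorem.

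The closest other argument is due to Sremac, Woerdeman, and Wolkowicz [12, Lemma 3.4]. They obtain asymptotic eigenvalue bounds with exponent $2^{1-d}$ along convergent paths by quoting the block estimates from Sturm's proof. Lourenço [6] and Nishijima, Li, and Lourenço [9] derive Sturm-type bounds by composing facial residual functions with a Lipschitz error bound on the minimal face. Facial reduction of the optimality system is also used by Pataki [10], to describe the failure of strict complementarity, and by Ding [3], to prove related growth bounds for factorized problems.

In this paper, we give a self-contained proof of the identification theorem, which is Theorem 4 below. Two observations make it short.

- The theorem does not require a nearby optimal solution. It suffices to bound one number, the trace of the iterate outside the optimal face. At a feasible solution every facial reduction certificate evaluates to a multiple of the duality gap, so this trace is controlled by a scalar recursion (Lemma 3). No error bound is used, not even on the minimal face.
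- All the eigenvalue bounds, upper and lower, on and off the central path, come from one inequality (Lemma 1). Neither a common eigenbasis nor the convergence of the central path is needed.

The loss of a square root per facial reduction step is Sturm's idea, and the exponent $2^{1-d}$ already occurs in [12, 13]. The use of orthogonality follows [7, 11]. Our contribution is the shorter proof.

Section 2 fixes the definitions, and Section 3 proves the theorem. Section 4 applies it to rounding, and Appendix A shows that the exponent is sharp. The proof of the theorem does not depend on the last two.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\lambda_{[1]}(U)\ge\dots\ge\lambda_{[n]}(U)$ for the eigenvalues of a symmetric matrix $U$, and $\Pi_{\mathcal L}$ for the orthogonal projector onto a subspace $\mathcal L$. We use Weyl's monotonicity principle [1]: $U\preceq V$ implies $\lambda_{[i]}(U)\le\lambda_{[i]}(V)$ for all $i$. It has the following classical consequence.

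LEMMA 1. *For $n\times n$ matrices $U,V\succeq0$ and $i=1,\dots,n$,*

$$
\lambda_{\min}(UV)\le\lambda_{[i]}(U)\,\lambda_{[n+1-i]}(V)\le U\bullet V.
$$

*Proof.* By continuity we may assume $U\succ0$. The matrix $U^{1/2}VU^{1/2}\succeq0$ is similar to $UV$, so its eigenvalues lie between $\lambda_{\min}(UV)$ and its trace $U\bullet V$. Hence

$$
\lambda_{\min}(UV)\,U^{-1}\preceq V\preceq(U\bullet V)\,U^{-1}.
$$

Apply $\lambda_{[n+1-i]}$ and note that $\lambda_{[n+1-i]}(U^{-1})=1/\lambda_{[i]}(U)$. $\square$

**2. Optimal partition and degree of singularity.** Let $\mathcal V$ be the affine space of all matrices $M=\operatorname{diag}(X,S)$ for which $X$ and $S$, with some $y$, satisfy the linear equations of $(P)$ and $(D)$. Any two members of $\mathcal V$ satisfy $(X-X')\bullet(S-S')=0$, that is,

$$
X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'.\tag{1}
$$

Taking $(X',S')=(X^\circ,S^\circ)$ shows that the feasible solutions with duality gap below a given bound form a bounded set. Taking an optimal pair $(X^*,S^*)$ gives

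$$
X\bullet S^*+X^*\bullet S=X\bullet S.\tag{2}
$$

Thus the gap $g(M):=X\bullet S$ is an affine function on $\mathcal V$. Let $\mathcal V_0\subset\mathcal V$ be its zero set. The optimal pairs are the positive semidefinite members of $\mathcal V_0$.

Let $\mathcal B$ and $\mathcal N$ be the ranges of optimal $X^*$ and $S^*$ of maximal rank. By convexity, they contain the ranges of all primal and dual optimal matrices, respectively. They are orthogonal because $X^*S^*=0$. Together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, they form the *optimal partition*. Its index sets are

$$
B:=\{1,\dots,\dim\mathcal B\},\qquad N:=\{n-\dim\mathcal N+1,\dots,n\},\qquad T:=\{1,\dots,n\}\setminus(B\cup N).
$$

Accordingly, we list primal eigenvalues in decreasing order and dual eigenvalues in increasing order:

$$
x_i:=\lambda_{[i]}(X),\qquad s_i:=\lambda_{[n+1-i]}(S).
$$

The condition number of [7, 8] is $\sigma:=\min\{\sigma_B,\sigma_N\}$, where

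$$
\sigma_B:=\min_{i\in B}\ \max_{X^*\in\mathcal P^*}\lambda_{[i]}(X^*),\qquad
\sigma_N:=\min_{i\in N}\ \max_{(y^*,S^*)\in\mathcal D^*}\lambda_{[n+1-i]}(S^*),
$$

and an empty minimum is $\infty$. The maxima exist by compactness and are positive. If $B$ and $N$ were both empty, then (2) would give $X^\circ\bullet S^\circ=0$. Hence $0<\sigma<\infty$.

A face of the cone of $2n\times2n$ positive semidefinite matrices has the form $\{M\succeq0\mid PM=0\}$ for an orthogonal projector $P$. A *facial reduction step* [2, 13] chooses a symmetric matrix $Z$ orthogonal to all of $\mathcal V_0$ with $(I-P)Z(I-P)\succeq0$, and intersects the face with $Z^\perp$. This adds to $P$ the projector onto the range of $(I-P)Z(I-P)$. Until the smallest face containing the optimal pairs is reached, $\mathcal V_0$ misses the relative interior of the current face, and separation provides a step that increases the rank of $P$.

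DEFINITION 2. *The degree of singularity $d$ is the least number of facial reduction steps leading from $P_0=0$ to $P_d=\operatorname{diag}(I-\Pi_{\mathcal B},\,I-\Pi_{\mathcal N})$, which represents the smallest face containing the optimal pairs.*

Since $\mathcal B\perp\mathcal N$, we have $P_d\ne0$ and $d\ge1$. Fix such a sequence of steps. After multiplying each $Z_k$ by a large positive number, we have

$$
Z_k\perp\mathcal V_0,\qquad P_k-P_{k-1}\preceq(I-P_{k-1})Z_k(I-P_{k-1}),\qquad k=1,\dots,d.\tag{3}
$$

**3. Eigenvalue bounds and identification.** We first bound the trace of a feasible solution outside the optimal face.

LEMMA 3. *Let $\bar\mu>0$ and $0<\gamma\le2^{1-d}$. There is a constant $c>0$, depending only on the problem data, $\bar\mu$, and $\gamma$, such that every feasible solution with $\mu:=X\bullet S/n\le\bar\mu$ satisfies*

$$
(I-\Pi_{\mathcal B})\bullet X\le\delta,\qquad(I-\Pi_{\mathcal N})\bullet S\le\delta,\qquad\text{where }\ \delta:=c\sqrt n\,(n\mu)^\gamma.\tag{4}
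$$

*Proof.* Put $M=\operatorname{diag}(X,S)$, $g=n\mu$, and $t_k:=P_k\bullet M\ge0$. By (1), there is a constant $\rho$ with $0\preceq M\preceq\rho I$ for all the solutions in question. The affine function $M\mapsto Z_k\bullet M$ on $\mathcal V$ vanishes on the nonempty zero set of the affine function $g$. Hence $Z_k\bullet M=\alpha_kg$ for a constant $\alpha_k$.

For $P=P_{k-1}$ we have

$$
(I-P)M(I-P)=M-PM-(I-P)MP.
$$

Each of the last two terms has norm at most $\|PM\|=(P\bullet M^2)^{1/2}\le(\rho\,t_{k-1})^{1/2}$. Taking the inner product of the inequality in (3) with $M$ therefore gives

$$
t_k\le t_{k-1}+\alpha_kg+2\|Z_k\|\sqrt{\rho\,t_{k-1}}.\tag{5}
$$

Since $t_0=0$, we get $t_1\le\alpha_1g$. Since $g\le n\bar\mu$, induction on (5) gives $t_k\le c_k\,g^{2^{1-k}}$ with constants $c_k$. Thus $t_d$ is at most a constant times $g^\gamma$. The two inner products in (4) are nonnegative and add up to $t_d$. $\square$

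THEOREM 4. *Let $\bar\mu>0$ and $0<\gamma\le2^{1-d}$, and let $c$ be given by Lemma 3. For $\tau\ge1$ and $(X,y,S)\in\mathcal N_\kappa(\tau)$, put $\mu:=X\bullet S/n$ and $\delta:=c\sqrt n\,(n\mu)^\gamma$.*

1. *If $i\in B$, then $s_i\le\dfrac{n\mu}{\sigma}$ and $x_i\ge\dfrac{\sigma}{n\tau}$.*

2. *If $i\in N$, then $x_i\le\dfrac{n\mu}{\sigma}$ and $s_i\ge\dfrac{\sigma}{n\tau}$.*

3. *If $i\in T$ and $\mu\le\bar\mu$, then $\dfrac{\mu}{\tau\delta}\le x_i,\,s_i\le\delta$.*

4. *If $\mu\le\bar\mu$ and*
$$
\mu<\frac1n\left(\frac{\sigma}{c\,n^{3/2}\,\tau}\right)^{1/\gamma},\tag{6}
$$
*then $B=\{i\mid x_i>\delta\}$, $N=\{i\mid s_i>\delta\}$, and $T$ consists of the remaining indices.*

*Proof.* The mean eigenvalue of $XS$ is $\mu$, so Lemma 1 for the pair $(X,S)$ gives

$$
x_is_i\ge\lambda_{\min}(XS)\ge\mu/\tau,\qquad i=1,\dots,n.\tag{7}
$$

For any optimal $X^*$ and $S^*$, Lemma 1 for the pairs $(X^*,S)$ and $(X,S^*)$, together with (2), gives

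$$
\lambda_{[i]}(X^*)\,s_i\le n\mu,\qquad x_i\,\lambda_{[n+1-i]}(S^*)\le n\mu.
$$

Maximizing over $X^*$ and $S^*$ proves the upper bounds in parts 1 and 2.

We have $\lambda_{[n+1-i]}(I-\Pi_{\mathcal B})=1$ for $i\notin B$ and $\lambda_{[i]}(I-\Pi_{\mathcal N})=1$ for $i\notin N$. If $\mu\le\bar\mu$, then Lemma 1 for the pairs $(X,I-\Pi_{\mathcal B})$ and $(I-\Pi_{\mathcal N},S)$, together with (4), gives

$$
x_i\le\delta\quad(i\notin B),\qquad s_i\le\delta\quad(i\notin N).\tag{8}
$$

This includes the upper bounds in part 3. Each lower bound in parts 1–3 now follows from (7) and the upper bound on the other factor.

Finally, (6) says that $\delta<\sigma/(n\tau)$. So part 4 follows from (8) and the lower bounds in parts 1 and 2. $\square$

The same estimates locate the subspaces of the partition.

COROLLARY 5. *In the setting of Theorem 4, part 4, let $\Pi_X$ project onto the span of the eigenvectors of $X$ indexed by $B$, and let $\Pi_S$ project onto the span of the eigenvectors of $S$ indexed by $N$. Then*

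$$
\|\Pi_X-\Pi_{\mathcal B}\|^2\le 2n\tau\delta/\sigma,\qquad\|\Pi_S-\Pi_{\mathcal N}\|^2\le2n\tau\delta/\sigma.
$$

*Hence $\Pi_X$, $\Pi_S$, and $I-\Pi_X-\Pi_S$ tend to $\Pi_{\mathcal B}$, $\Pi_{\mathcal N}$, and $\Pi_{\mathcal T}$ as $\mu\to0$ with $\tau$ fixed.*

*Proof.* The projectors $\Pi_X$ and $\Pi_{\mathcal B}$ have equal rank, so $\|\Pi_X-\Pi_{\mathcal B}\|^2=2(I-\Pi_{\mathcal B})\bullet\Pi_X$. By part 1, $\Pi_X\preceq(n\tau/\sigma)X$. Now apply (4). The argument for $S$ is the same. $\square$

*Remark 6.* With $\gamma=2^{-d}$, Theorem 4 gives Theorems 10 and 11 of [7] for $\tau=1$, and Theorem 18 of [7] for $\tau>1$. The statements compare as follows.

- The threshold in [7] is the minimum of the right side of (6) and a second term, which we do not need.
- The restriction $\mu\le\bar\mu$ enters [7] in the proof of its Lemma 8, and it is explicit in [8]. It cannot be dropped when $T\ne\emptyset$ and $\gamma<1/2$, since on the central path part 3 implies $\mu\le c^2n(n\mu)^{2\gamma}$.
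- In [7], the equation $g=0$ is written as $g\le0$. A facial reduction sequence for that system restricts to one for ours when the slack variable is set to zero. Its degree is therefore at least $d$, and its exponent lies in our range.
- The proof of Theorem 4 uses $c$ and $\gamma$ only through (4). Any $c$ and $\gamma$ for which $c(n\mu)^\gamma$ bounds the distance to the optimal set, as in [7, 8], also satisfy (4). Indeed, $(I-\Pi_{\mathcal B})\bullet X=(I-\Pi_{\mathcal B})\bullet(X-X^*)\le\sqrt n\,\|X-X^*\|$, and likewise for $S$. So nothing is lost in the constant.

**4. Rounding a central solution.** Take a central solution with $\mu\le\bar\mu$. After an orthogonal change of basis, $X=\operatorname{diag}(x_i)$ and $S=\operatorname{diag}(s_i)$. Write $\mathcal AY:=(A^i\bullet Y)_{i=1}^m$. The operator norm of $\mathcal A$ is at most $a:=(\sum_i\|A^i\|^2)^{1/2}$.

Let $R_p$ be $X$ with its $B\times B$ block set to zero, and let $R_d$ be $S$ with its $N\times N$ block set to zero. By Theorem 4, $\|R_p\|\le\sqrt2\,\omega_p$ and $\|R_d\|\le\sqrt2\,\omega_d$, where

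$$
\omega_p:=\max\Big\{\frac{n\mu\sqrt{|N|}}{\sigma},\ \delta\sqrt{|T|}\Big\},\qquad
\omega_d:=\max\Big\{\frac{n\mu\sqrt{|B|}}{\sigma},\ \delta\sqrt{|T|}\Big\}.
$$

With their constraints eliminated, the least squares problems (19) and (25) of [7] are

$$
\min_{\Delta X}\ \|\Delta X\|^2+\|\mathcal A\Delta X-\mathcal AR_p\|^2,\qquad
\min_{\Delta y}\ \|\Delta y\|^2+\|\mathcal A^*\Delta y-R_d\|^2,
$$

where $\Delta X$ is symmetric and supported on $B\times B$. For the minimizers, write $\mathcal A^*\Delta y-R_d=E-\Delta S$, where $\Delta S$ is supported on $N\times N$ and $E$ vanishes on that block. The rounded solution is

$$
\tilde X:=X-R_p+\Delta X,\qquad\tilde y:=y+\Delta y,\qquad\tilde S:=S-R_d+\Delta S.
$$

THEOREM 7. *For a central solution with $\mu\le\bar\mu$, we have $\tilde X\tilde S=0$ and*

$$
\|\mathcal A\tilde X-b\|\le\sqrt2\,a\,\omega_p,\qquad\|\mathcal A^*\tilde y+\tilde S-C\|\le\sqrt2\,\omega_d.
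$$

*The $B\times B$ block of $\tilde X$ is positive definite if $2a^2\omega_p\le\sigma/n$. The $N\times N$ block of $\tilde S$ is positive definite if $2a^2\omega_d\le\sigma/n$.*

*Proof.* The matrices $\tilde X$ and $\tilde S$ are supported on $B\times B$ and $N\times N$, so $\tilde X\tilde S=0$.

Both problems have the form $\min_z\|z\|^2+\|Gz-h\|^2$, where $G$ has operator norm at most $a$. At the minimizer, $Gz-h$ is the residual to be bounded. Comparison with $z=0$ gives $\|Gz-h\|\le\|h\|$, which proves both residual bounds.

Stationarity gives $z=-G^*(Gz-h)$, so $\|z\|\le a\|h\|$. Hence $\|\Delta X\|\le\sqrt2\,a^2\omega_p$ and $\|\Delta S\|\le a\|\Delta y\|\le\sqrt2\,a^2\omega_d$. Under the stated conditions these norms are less than $\sigma/n$. The blocks to which the corrections are added have eigenvalues at least $\sigma/n$, by Theorem 4. $\square$

*Remark 8.* The hypothesis of Theorem 15 in [7] implies the two conditions of Theorem 7 with additional factors on their left sides. Those factors arise from Cramer's rule and Hadamard's inequality, and they are at least $1$ whenever the block in question is nonempty. Thus Theorem 7 contains that result.

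**5. Concluding remarks.** Under the interior point condition, the identification theorem follows from the identity (1), Lemma 1, and the recursion (5). Proximity to the central path is used only in (7), so the upper bounds of Theorem 4 hold for every feasible solution with $\mu\le\bar\mu$. As in [7], the threshold involves $c$ and $\sigma$, which are generally not known in advance. We have not revisited the bit-length bound on $\sigma$ or the iteration count given there.

**Appendix A. Sharpness of the exponent.** We use a standard variant of Sturm's example [13]; see also [5, Example 3.3]. For $n\ge3$, let $(D)$ maximize $-y_n$ subject to

$$
S=\begin{bmatrix}1&y_1&\cdots&y_{n-1}\\ y_1&y_2&&\\ \vdots&&\ddots&\\ y_{n-1}&&&y_n\end{bmatrix}\succeq0.
$$

Then $(P)$ minimizes $X_{11}$ over $X\succeq0$ subject to $X_{12}=0$, $X_{nn}=1$, and $X_{kk}+2X_{1,k+1}=0$ for $2\le k\le n-1$. Both problems have interior points. For $(D)$, take $y_1=1$ and $y_{k+1}=ny_k^2$. For $(P)$, take the trailing block of order $n-1$ to be the identity and $X_{11}$ large. The unique optimal pair is $X^*=e_ne_n^T$, $S^*=e_1e_1^T$, so $T=\{2,\dots,n-1\}$.

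The linear functions $X_{11}+S_{nn}$ and then $S_{kk}-S_{1,k+1}$ for $k=n-1,\dots,2$ form a facial reduction sequence. It reaches the optimal face if $\sum_{k=2}^{n-1}(X_{kk}+2X_{1,k+1})$ is added to its second member. Hence $d\le n-1$.

The central solution $y(\mu)$ is the unique maximizer of

$$
-\frac{y_n}{\mu}+\log\det S=-\frac{y_n}{\mu}+\sum_{k=2}^n\log y_k+\log\Big(1-\sum_{k=1}^{n-1}\frac{y_k^2}{y_{k+1}}\Big).
$$

Thus $y_1(\mu)=0$. The substitution $y_k=\mu^{2^{k-n}}w_k$ removes $\mu$ up to an additive constant, so $y_2(\mu)=\mu^{2^{2-n}}y_2(1)$ with $y_2(1)>0$. Interlacing with the leading $2\times2$ block of $S(\mu)$ gives

$$
s_{n-1}=\lambda_{[2]}(S(\mu))\ge\min\{1,\ y_2(1)\,\mu^{2^{2-n}}\}.
$$

Since $n-1\in T$, part 3 of Theorem 4 cannot hold with any $\gamma>2^{2-n}$. It follows that $d=n-1$ here. Hence, for every $d\ge2$, the exponent $2^{1-d}$ cannot be increased in general.
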